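# The Cost of Converting Handelman and Schmüdgen Certificates into Putinar Certificates on the Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a polynomial $p$ with $0\le p\le 1$ on $Q=[0,1]^n$ has a Handelman certificate of degree $t$. We ask which constant must be added to $p$ to obtain a Putinar certificate of degree $r$, uniformly in $n$. For $r\ge 8t$, the answer has exact order $2^t/(t\,r^4)$. On the continuous hypercube, Lasserre's semidefinite hierarchy therefore needs degree exponential in $t$ to match degree $t$ of Handelman's linear hierarchy, even up to a fixed relative error. For polynomials of fixed degree $m$, the degree needed is $t^{m/8+O(1)}$. Schmüdgen certificates can be converted uniformly in $n$ if and only if $t\le5$. For every $\epsilon>0$, there are instances on which Schmüdgen's hierarchy is exact at constant degree, while Lasserre's has relative error at least one at degree $n^{1-\epsilon}$.

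## 1 Introduction

Let $p$ be a real polynomial in $n$ variables and let $Q:=[0,1]^n$. We are interested in lower bounds for
$$p_{\min}:=\min_{x\in Q}p(x),\tag{1}$$
and we write $p_{\max}$ for the maximum of $p$ on $Q$. The Positivstellensätze of Handelman [8], Schmüdgen [17] and Putinar [16] each give a convergent hierarchy of such bounds. The first consists of linear programs and the other two of semidefinite programs. The third is the hierarchy of Lasserre [11].

On $\{0,1\}^n$, any product of factors $x_i$ and $1-x_i$ equals its own square. Sums of squares of degree $2t$ thus reproduce Handelman certificates of degree $t$ with no loss (see [10, 12] for such comparisons). On $Q$ some loss is unavoidable, because $x_1x_2$ has no Putinar certificate (see, e.g., [2]). De Klerk and Laurent [5] and Magron [13] obtained error bounds for Lasserre's hierarchy by converting a Handelman certificate of degree $t$ term by term. This costs a factor $2^t$, which is why the degree bound of [13] is exponential.

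Later analyses take other routes, and it appears not to have been asked whether the exponential cost of this conversion is necessary. We show that it is, and we determine it up to an absolute constant. We also show that it can be avoided for the particular certificates used in [13].

### 1.1 Preliminaries

A *literal* is one of the polynomials $x_i$, $1-x_i$. We abbreviate "sum of squares" to SOS, set $g_i:=x_i(1-x_i)$, and use three convex cones.

- $H_t$ is generated by the products of at most $t$ literals, with repetitions allowed.
- $T_t$ is generated by the polynomials $\sigma P$ of degree at most $t$, where $\sigma$ is SOS and $P$ is a product of literals.
- $M_r$ consists of the sums $\sigma_0+\sum_i\sigma_ig_i$, where the $\sigma_i$ are SOS and every term has degree at most $r$.

Throughout, $r$ is a positive even integer and $t\ge2$. Set $p^{(r)}_{\rm put}:=\sup\{\mu:p-\mu\in M_r\}$. The bounds $p^{(t)}_{\rm han}$ and $p^{(t)}_{\rm sch}$ are defined in the same way from $H_t$ and $T_t$. The *conversion error* is
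$$\Delta_{\rm han}(t,r):=\sup\bigl\{-p^{(r)}_{\rm put}\;:\;n\ge1,\ p\in H_t,\ p_{\max}\le1\bigr\}.$$
Equivalently, it is the best constant for which
$$p^{(t)}_{\rm han}-p^{(r)}_{\rm put}\le\Delta_{\rm han}(t,r)\,\bigl(p_{\max}-p^{(t)}_{\rm han}\bigr)$$
holds in every dimension, for all $p$ of degree at most $t$. We write $\Delta_{{\rm han},m}(t,r)$ when the supremum is restricted to $\deg p\le m$, and $\Delta_{\rm sch}(t,r)$ when $H_t$ is replaced by $T_t$. The symbols $\lesssim$ and $\asymp$ hide positive absolute constants, and $\lesssim_m$ hides constants depending only on $m$.

### 1.2 Known error bounds

Let $C_r$ be the least constant such that $x_1\cdots x_r+C_r\in M_r$. De Klerk and Laurent [5] proved that $C_r\le1$ and conjectured that $C_r=1/(r(r+2))$. Polak [15] showed that $C_8$ is smaller than this.

Multiplying terms by $x_1+(1-x_1)$, we can write any $p\in H_t$ as
$$p=\sum_P\lambda_PP,\qquad\lambda_P\ge0,\qquad\sum_P\lambda_P=2^tp(o),\tag{2}$$
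where each $P$ is a product of exactly $t$ literals and $o:=(\frac12,\dots,\frac12)$. For $r\ge t$, the argument of [5, 13] then gives
$$\Delta_{\rm han}(t,r)\le2^tC_r.\tag{3}$$
In [13] it is applied with $t=nd$ to the Bernstein approximation $B_d(p-p_{\min})$ of order $d$.

For fixed dimension and fixed degree of $p$, the error of Lasserre's hierarchy is now well understood. Baldi and Slot [1] proved the upper bound $O(1/r)$, and the lower bound $\Omega(r^{-8})$ for $p=g_1g_2$. Gribling, de Klerk and Vera [6] improved the upper bound to $O(\log^3r/r^2)$. Blomenhofer et al. [3] have announced, with formal proofs, that the worst case has order $r^{-4}$ for both Putinar and Schmüdgen certificates, and that $g_1g_2$ attains this order in the Putinar case.

These upper bounds depend on $n$, so they do not control the conversion error. The lower bound gives $\Delta_{\rm han}(t,r)\gtrsim r^{-4}$ for $t\geq 4$, with no growth in $t$. This leaves open that Putinar certificates of degree $O(t)$ are almost as good as all Handelman and Schmüdgen certificates of degree $t$.

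### 1.3 Error bounds for the conversion

Our main result rules this out.

**Theorem 1.** *For $r\ge8t$,*
$$\Delta_{\rm han}(t,r)\asymp\frac{2^t}{t\,r^4}.$$
*The lower bound holds for every $r$.*

The cost is polynomial in $t$ if the degree of $p$ is fixed, or if the upper bound on $p$ also has a certificate.

**Theorem 2.** *Let $r\ge8t^2$.*

*(i) For $2\le m\le t$,*
$$t^{\lfloor m/2\rfloor-2}\,r^{-4}\ \lesssim_m\ \Delta_{{\rm han},m}(t,r)\ \lesssim_m\ t^{(m+1)/2}\,r^{-4}.$$
*The lower bound holds for every $r$.*

*(ii) If both $p$ and $1-p$ lie in $H_t$, then $-p^{(r)}_{\rm put}\lesssim t^2r^{-4}$.*

Part (i) determines the exponent of $t$ only up to an additive constant. It shows that $r=O(t)$ does not suffice once $m\ge14$. Part (ii) applies to $B_d(f)$ whenever $0\le f\le1$ on $Q$. For $r\ge8(nd)^2$ it replaces the term $2^{nd}C_r$ of [13] by $O((nd)^2r^{-4})$, without any conjecture.

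For Schmüdgen certificates there is a threshold.

**Theorem 3.** *If $t\le5$ and $r\ge42$, then $\Delta_{\rm sch}(t,r)\asymp r^{-4}$. If $t\ge6$, then $\Delta_{\rm sch}(t,r)=\infty$ for every $r$.*

The separations already occur when the dimension is only slightly larger than $r$.

**Theorem 4.** *Let $0<\epsilon\le1/2$ and let $n$ be large enough in terms of $\epsilon$. Each of the cones $H_{\lfloor4\log_2n\rfloor}$ and $T_{4\lceil32/\epsilon\rceil+2}$ contains a polynomial $p$ in $n$ variables such that*
$$p_{\min}=0,\qquad p_{\max}=1,\qquad p^{(r)}_{\rm put}\le-1\quad\text{for all }r\le n^{1-\epsilon}.$$

In all our lower bound examples, the Handelman or Schmüdgen bound equals $p_{\min}=0$. The errors are therefore relative to $p_{\max}-p_{\min}$, as usual. Table 1 collects the results, and Sect. 2 contains the proofs.

**Table 1.** Conversion into a Putinar certificate of degree $r$, uniformly in $n$. The ranges of $r$ are those of the theorems.

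| Certificate of degree $t$ | Error from [5, 13] | Error in this note | Degree for a fixed error |
|---|---|---|---|
| Handelman | $\le2^tC_r$ | $\Theta(2^t/(tr^4))$ | $\Theta((2^t/t)^{1/4})$ |
| Handelman, $\deg p\le m$ fixed | $\le2^tC_r$ | $t^{m/2+O(1)}/r^4$ | $t^{m/8+O(1)}$ |
| Handelman for $p$ and $1-p$ | $\le2^tC_r$ | $O(t^2/r^4)$ | $O(t^2)$ |
| Schmüdgen, $t\le5$ | not treated | $\Theta(1/r^4)$ | $O(1)$ |
| Schmüdgen, $t\ge6$ | not treated | $\infty$ | unbounded |

The lower bounds multiply two known defects of Lasserre's hierarchy: its small error on $x_1x_2$, and its large overestimate of the maximum of a random constraint satisfaction problem [7, 18, 19]. For the matching upper bound, we replace the constant $C_r$ by a quadratic weight. This weight is the quantity controlled by the Gaussian rounding of Charikar, Makarychev and Makarychev [4].

## 2 Proof of the main results

Write $f\preceq h$ when $h-f\in M_r$. We use the following standard facts.

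**(a)** If $f\in M_a$ and $\sigma$ is SOS of degree at most $b$, then $\sigma f\in M_{a+b}$.

**(b)** A univariate polynomial that is nonnegative on $\mathbb R$ is SOS. One that is nonnegative on $[0,1]$ and has degree at most $2s$ lies in $M_{2s}$ (Markov–Lukács).

**(c)** Substituting literals for the variables preserves $M_r$, since $y(1-y)$ is invariant under $y\mapsto1-y$.

**(d)** Let $F=f_1\cdots f_j$, where each $f_i$ depends on one variable, has degree at most $s$, and satisfies $|f_i|\le1$ on $[0,1]$. Then $1-F^2$ and $1\pm F$ lie in $M_{2js}$. Indeed,
$$1-F^2=\sum_i(1-f_i^2)(f_1\cdots f_{i-1})^2,\qquad2(1\pm F)=(1\pm F)^2+1-F^2.$$

**(e)** Let $\mathcal L_r$ be the set of linear functionals $L$ on polynomials of degree at most $r$ with $L(1)=1$ and $L\ge0$ on $M_r$. If $\deg p\le r$, then $p^{(r)}_{\rm put}=\min_{L\in\mathcal L_r}L(p)$.

Fact (e) follows by separation, because $1$ is an interior point of $M_r$. To see the latter, apply (d) and the identity $2(1\pm FG)=(F\pm G)^2+(1-F^2)+(1-G^2)$ to monomials $F,G$ of degree at most $r/2$.

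We begin with the upper bounds, working in independent variables $y_1,\dots,y_t$. For a univariate polynomial $f$ and $J\subseteq[t]:=\{1,\dots,t\}$, put $f_i:=f(y_i)$ and $f_J:=\prod_{i\in J}f_i$.

Let $\psi_k$ be the polynomial of degree $k$ defined by $\psi_k(\sin^2\vartheta)=k^{-2}\sin^2(k\vartheta)$. It also satisfies $\psi_k(-\sinh^2\vartheta)=-k^{-2}\sinh^2(k\vartheta)$. Hence
$$\psi_k\ge0\ \text{ on }[0,1],\qquad\psi_k(v)\le\min(v,k^{-2})\ \text{ for }v\le1.\tag{4}$$
For even $k$ we have $\psi_k(1-v)=\psi_k(v)$, so the second inequality then holds on all of $\mathbb R$.

**Lemma 1.** *Let $z$ be a univariate polynomial of degree at most $s$, with $z\ge0$ on $[0,1]$ and $z\le1$ on $\mathbb R$. For $j\ge2$ and $k\ge1$,*
$$z_1\cdots z_j+\binom j2k^{-4}\in M_{2jks}.$$

*Proof.* Put $b:=\psi_k\circ z$ and $a:=z-b$. By (4), $a$ is SOS, and each of $z$, $a$, $k^2b$ maps $[0,1]$ into $[0,1]$. Expand $\prod_i(a_i+b_i)$ and group the terms by the positions of their first two factors $b$:
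$$\prod_iz_i=\prod_ia_i+\sum_ib_i\prod_{l\ne i}a_l+\sum_{i<i'}b_ib_{i'}\prod_{l<i',\,l\ne i}a_l\prod_{l>i'}z_l.$$
The first product and the first sum lie in $M_{2jks}$ by (a) and (b). Each remaining term is $k^{-4}$ times a product to which (d) applies. ∎

The next lemma turns this constant correction into a weighted one.

**Lemma 2.** *There is an absolute constant $\kappa$ with the following property. Suppose that*
$$y=A(y)+\eta\,z(y)h(y),$$
*where $\eta>0$, $z$ is as in Lemma 1, and $A,h$ are SOS of degree at most $2s$. Then, for $\theta\ge2\eta$ and $r\ge4st$,*
$$y_1\cdots y_t+\kappa\Bigl(\frac\eta\theta\Bigr)^2\Bigl(\frac sr\Bigr)^4\prod_{i=1}^t(A_i+\theta h_i)\in M_r.$$

*Proof.* We have $y_1\cdots y_t=\sum_J\eta^{|J|}z_J\sigma_J$, where $\sigma_J:=h_JA_{[t]\setminus J}$ is SOS of degree at most $2st\le r/2$. The terms with $|J|\le1$ lie in $M_r$.

For $j:=|J|\ge2$, apply Lemma 1 with $k:=\lfloor r/(4js)\rfloor$. Then $k\ge r/(8js)$ and $2jks\le r/2$. Since $\eta^j\le(\eta/\theta)^22^{2-j}\theta^j$, we obtain
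$$\eta^jz_J\sigma_J\succeq-\kappa(\eta/\theta)^2(s/r)^4\,\theta^j\sigma_J,\qquad\kappa:=\max_{j\ge2}\,2^{2-j}\binom j2(8j)^4.$$
Now sum over $J$ and use $\sum_J\theta^{|J|}\sigma_J=\prod_i(A_i+\theta h_i)$. ∎

We apply Lemma 2 in two ways.

**Lemma 3.** *Let $r\ge8t$ and $S:=\sum_{i=1}^t(2y_i-1)$. Then $M_r$ contains*
$$y_1\cdots y_t+\frac{4\kappa}{r^4}\qquad\text{and}\qquad y_1\cdots y_t+\frac{64\kappa}{t\,r^4}\Bigl(1+\frac{S^2}{2t}\Bigr).$$

*Proof.* In Lemma 2, take
$$z=4y(1-y),\quad h=(1-y)^2,\quad A=y^2(3-3y+y^2),\quad s=2,\quad\eta=\tfrac14,\quad\theta=\tfrac12.$$
With $w:=A+h/2$ and $W:=w_{[t]}$, this gives $y_1\cdots y_t+4\kappa r^{-4}W\in M_r$. It remains to bound $W$. All the certificates below have degree at most $4t+2\le r$.

The polynomial $w$ is SOS, and
$$1-w-h/2=y(1-y)(1+h)\in M_4.$$
Telescoping gives $1-w_J\in M_{4|J|}$ for every $J$. In particular $W\preceq1$, which proves the first assertion. We also have
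$$h_iW\preceq h_iw_{[i-1]}\preceq2(1-w_i)w_{[i-1]}=2\bigl(w_{[i-1]}-w_{[i]}\bigr).$$
Summing over $i$ gives $W\sum_ih_i\preceq2$.

Let $D:=\sum_i(1-y_i)$, so that $t=S+2D$. The quadratic polynomial
$$2S^2+8t\sum_ih_i-t^2=(S-2D)^2+8\Bigl(t\sum_ih_i-D^2\Bigr)$$
is SOS by Lagrange's identity. Multiplying it by $W$ yields
$$t^2W\preceq2S^2W+16t\preceq2S^2+16t.$$
Thus $W\preceq\frac{16}t\bigl(1+\frac{S^2}{2t}\bigr)$, which proves the second assertion. ∎

For $\zeta\in\mathbb C$, let $p_\zeta(x):=p(o+\zeta(x-o))$.

**Lemma 4.** *Let $p\in H_t$, $r\ge8t^2$ and $\rho:=t/(t+2)$. Then $M_r$ contains both $p_\rho$ and $p+2e^2\kappa\,t^2r^{-4}p_\rho$.*

*Proof.* In Lemma 2, take
$$s=2t,\quad z=s^2\psi_s,\quad h=1,\quad A=y-\psi_s,\quad\eta=s^{-2},\quad\theta=1/t.$$
The hypotheses hold by (4), since $s$ is even. With $U:=\prod_i(A_i+\theta)$, we get $y_1\cdots y_t+\kappa t^2r^{-4}U\in M_r$. Next, expand
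$$\prod_i(y_i+\theta)=\sum_J\eta^{|J|}z_J\prod_{i\notin J}(A_i+\theta).$$
For $J\ne\emptyset$, fact (d) gives $1+z_J\in M_{2s|J|}$. Moreover, $U-\theta^{|J|}\prod_{i\notin J}(A_i+\theta)$ is SOS. All degrees involved are at most $2st\le r$, and $\eta/\theta=1/(4t)$. Hence
$$\prod_i(y_i+\theta)\succeq\Bigl(2-\bigl(1+\tfrac1{4t}\bigr)^t\Bigr)U\succeq\tfrac12U.$$
So $M_r$ contains $\prod_i(y_i+\theta)$ and $y_1\cdots y_t+2\kappa t^2r^{-4}\prod_i(y_i+\theta)$.

A literal $y$ takes the value $\rho(y(x)+\theta)$ at the point $o+\rho(x-o)$, and $\rho^{-t}\le e^2$. The result now follows from (c) and (2). ∎

The next lemma is a version of the rounding of [4], with a smooth rounding function that shortens the proof. For a product $P=y_1\cdots y_t$ of literals, put $S_P:=\sum_l(2y_l-1)$.

**Lemma 5.** *For every $L\in\mathcal L_r$ there is a random point $X\in Q$ such that, for all products $P$ of $t$ literals,*
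$$\mathbb E\,P(X)\ge e^{-3/2}\,2^{-t}\Bigl(1+\frac{L(S_P^2)}{2t}\Bigr).$$

*Proof.* Put $u_i:=2x_i-1$. The matrix $(L(u_iu_j))$ is positive semidefinite, and its diagonal entries are at most $1$ because $1-u_i^2=4g_i$. Let $\xi$ be a centered Gaussian vector with covariance $(L(u_iu_j)/t)$, and set $X_i:=(1+\tanh\xi_i)/2$.

If $2y_l-1=\pm u_i$, put $\zeta_l:=\pm\xi_i$ with the same sign. Then
$$y_l(X)=\frac{e^{\zeta_l}}{2\cosh\zeta_l}\ge\tfrac12e^{\zeta_l-\zeta_l^2/2}.$$
Let $Z:=\sum_l\zeta_l$, $V:=\frac12\sum_l\zeta_l^2$ and $\omega:=1+Z^2/2$. By the symmetry $\xi\mapsto-\xi$,
$$2^t\,\mathbb E\,P(X)\ge\mathbb E[e^{-V}\cosh Z]\ge\mathbb E[\omega e^{-V}].$$
We have $\mathbb EV\le\frac12$, and $\mathbb E[Z^2\zeta_l^2]\le3\,\mathbb EZ^2\,\mathbb E\zeta_l^2$ for jointly Gaussian variables. Hence $\mathbb E[\omega V]\le\frac32\mathbb E\omega$. Jensen's inequality for the density $\omega/\mathbb E\omega$ gives $\mathbb E[\omega e^{-V}]\ge e^{-3/2}\mathbb E\omega$. Finally, $\mathbb EZ^2=L(S_P^2)/t$. ∎

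We turn to the lower bounds. The first ingredient is the analogue for $x_1x_2$ of [3, Theorem 2.12]. We give a short proof that is valid for every $r$.

**Lemma 6.** *In two variables, some $L_0\in\mathcal L_r$ satisfies $L_0(x_1x_2)\le-2^{-16}r^{-4}$.*

*Proof.* Let $h$ be a univariate polynomial of degree at most $r$ that is nonnegative on $\mathbb R$. Suppose that $h(y)\le y+\alpha^2$ on $[0,1]$, where $\alpha>0$. We claim that
$$\sqrt{h(y)}\le\alpha+2ry(1+4r\alpha)\qquad(0\le y\le1).\tag{5}$$
Write $h=|f|^2$ on $\mathbb R$, with $f\in\mathbb C[y]$ of degree at most $r/2$. The polynomial $G(v):=(f(v^2)-f(0))/v$ vanishes at $0$, and $|G(v)|\le1+2\alpha/|v|$ for $0<|v|\le1$.

Let $B:=\max_{[-1,1]}|G|$. Bernstein's inequality for the trigonometric polynomial $G(\sin\vartheta)$ gives
$$|G(v)|\le Br\arcsin|v|\le2Br|v|.$$
If $B>0$, the maximum is therefore attained at some $|v|\ge1/(2r)$, so $B\le1+4r\alpha$. Now (5) follows from $|f(y)|\le\alpha+\sqrt y\,|G(\sqrt y)|$.

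Put $\delta:=(8r)^{-2}$ and suppose that
$$x_1x_2+\delta^2/16=\sigma_0+\sigma_1g_1+\sigma_2g_2$$
is a representation in $M_r$. The claim applies to $h(y):=\delta^{-1}(\sigma_0+\sigma_1g_1)(\delta,y)$ with $\alpha:=\sqrt\delta/4$. Here $2r\delta=\alpha$ and $4r\alpha=1/8$, so
$$h(\delta)\le(17\alpha/8)^2<\delta/2.$$
The same bound holds for $h(y):=\delta^{-1}(\sigma_2g_2)(y,\delta)$. The representation thus takes a value below $\delta^2$ at $(\delta,\delta)$, a contradiction. Since $\delta^2/16=2^{-16}r^{-4}$, we conclude by (e). ∎

The second ingredient uses a linear code. Fix integers $k\ge1$ and $\tau\ge3$, and choose $l$ with $k^{\tau-2}<2^l\le2k^{\tau-2}$. Pick $a_1,\dots,a_k\in\mathbb F_2^l$ greedily, so that none is a sum of at most $\tau-2$ earlier ones. This is possible because each step excludes at most $k^{\tau-2}$ vectors, counting $0$. For $B\subseteq[k]$, write $a(B):=\sum_{i\in B}a_i$ and $v_B:=\prod_{i\in B}v_i$. Set
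$$\mathcal D:=\{B\subseteq[k]:a(B)=0\},\qquad\mathcal C:=\{v\in\{\pm1\}^k:v_B=1\text{ for all }B\in\mathcal D\}.$$
Every nonempty member of $\mathcal D$ has at least $\tau$ elements, and $|\mathcal C|=2^k/|\mathcal D|\le2^l$.

Call a polynomial $F(v_1,\dots,v_k)$ *admissible* if it is convex in each variable, maps $[-1,1]^k$ into $[0,1]$, and equals $1$ on $\mathcal C$. Its *ratio* $K$ is the reciprocal of its mean over $\{\pm1\}^k$. We need two examples.

The first is the multilinear extension $F_{\mathcal C}$ of the indicator function of $\mathcal C$. Its ratio satisfies
$$\frac{2^k}{2k^{\tau-2}}\le K\le2^k.\tag{6}$$

For the second, let $1\le d\le k$, let $N_b$ be the number of $d$-element sets $B$ with $a(B)=b$, and put
$$F_d:=\frac1{\sum_bN_b^2}\sum_{b\in\mathbb F_2^l}\Bigl(\sum_{|B|=d,\ a(B)=b}v_B\Bigr)^2.$$
This is a sum of squares of multilinear polynomials, and the monomials in each inner sum agree on $\mathcal C$. So $F_d$ is admissible, with ratio $\sum_bN_b^2/\sum_bN_b$. By the Cauchy–Schwarz inequality,
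$$\frac1{2k^{\tau-2}}\binom kd\le K\le\binom kd.\tag{7}$$

The next lemma is the construction of Grigoriev [7] and Schoenebeck [18], applied to a linear code as in Tulsiani [19] (see also [9]). We include the proof because we need the dependence on $k$ and $K$.

**Lemma 7.** *Let $F$ be admissible with ratio $K$, and let $R\ge2k$ be even. Put*
$$\gamma:=\frac4{2\tau-5},\qquad\nu:=\bigl\lceil11kR\,(120k^2K)^\gamma\bigr\rceil.$$
*In $k\nu$ variables $u$, there are a polynomial $f=\frac1N\sum_{j=1}^NF(\ell_{j1},\dots,\ell_{jk})$ and a linear functional $\Lambda$ with the following properties.*

*(i) For each $j$, the $\ell_{ji}$ are distinct variables multiplied by signs.*

*(ii) $0\le f\le2/K$ on $[-1,1]^{k\nu}$.*

*(iii) $\Lambda$ vanishes on the ideal generated by the $1-u_i^2$, is nonnegative on SOS of degree at most $R$, and satisfies $\Lambda(1)=\Lambda(f)=1$.*

*Proof.* Split the variables into $k$ blocks of size $\nu$, and let $N:=\lceil3Kk\nu\rceil$. For each *slot* $(j,i)\in[N]\times[k]$, choose independently a uniform variable from block $i$ and a uniform sign. Let $\ell_{ji}$ be their product.

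At a fixed vertex of $[-1,1]^{k\nu}$, $f$ is an average of $N$ independent random variables in $[0,1]$ with mean $1/K$. By Chernoff's bound, it exceeds $2/K$ with probability at most $e^{-N/(3K)}\le e^{-k\nu}$. Since $f$ is convex in each variable, its maximum is attained at a vertex. So (ii) fails with probability at most $(2/e)^{k\nu}<1/2$.

Put $\beta:=1+1/\gamma=(2\tau-1)/4$. Fix a set of $s$ indices $j$, with $1\le s\le4R$, and expose their $ks$ slots in order. Call a slot a *repeat* if its variable has already appeared. Each slot is a repeat with conditional probability at most $s/\nu$. Since $eks\le\nu$, the probability of at least $\beta s$ repeats is at most
$$\binom{ks}{\lceil\beta s\rceil}(s/\nu)^{\lceil\beta s\rceil}\le(eks/\nu)^{\beta s}.$$
The number of sets of $s$ indices is at most $(eN/s)^s$, and the choice of $\nu$ gives
$$\frac{eN}s\Bigl(\frac{eks}\nu\Bigr)^\beta\le4e^2k^2K\Bigl(\frac{4ekR}\nu\Bigr)^{1/\gamma}\le\frac14.$$
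As $\sum_{s\ge1}4^{-s}=1/3$, we can fix an outcome in which (ii) holds and every such set has fewer than $\beta s$ repeats.

Regard $\mathcal D^N$ as a group under componentwise symmetric difference. For $\mathbf B=(B_1,\dots,B_N)\in\mathcal D^N$, let $\|\mathbf B\|$ be the number of nonempty components. Modulo the relations $u_i^2=1$, write
$$\prod_j\prod_{i\in B_j}\ell_{ji}=\chi(\mathbf B)\,u_{\partial\mathbf B},$$
where $\chi(\mathbf B)$ is a sign and $\partial\mathbf B$ is a set of variables. Both $\chi$ and $\partial$ are homomorphisms.

If $\|\mathbf B\|=s$, this product has at least $\tau s$ factors. A variable occurring $c\ge2$ times accounts for at least $c/2$ repeats. Counting the variables that occur exactly once gives
$$|\partial\mathbf B|>\tau s-2\beta s=s/2\qquad(1\le s\le4R).\tag{8}$$

Call a set $I$ with $|I|\le R$ *derivable* if $I=\partial\mathbf B$ for some $\mathbf B$ with $\|\mathbf B\|\le2R$. By (8), this $\mathbf B$ is unique. Define $\Lambda$ modulo the relations by $\Lambda(u_I):=\chi(\mathbf B)$ if $I$ is derivable, and $\Lambda(u_I):=0$ otherwise. In particular, $\Lambda(1)=1$.

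Suppose that $I$ and $I'$ are derivable and $|I\triangle I'|\le R$. Applying (8) to the sum of their derivations shows that $I\triangle I'$ is derivable, and that $\Lambda(u_{I\triangle I'})=\Lambda(u_I)\Lambda(u_{I'})$. Hence "$I\triangle I'$ is derivable" is an equivalence relation on the sets of size at most $R/2$. The matrix $(\Lambda(u_Iu_{I'}))$ is block diagonal for this relation. On the class of $I_0$, its entries are $\Lambda(u_{I\triangle I_0})\Lambda(u_{I'\triangle I_0})$. The matrix is therefore positive semidefinite.

Finally, fix $j$. The indicator of a sign pattern of $(\ell_{j1},\dots,\ell_{jk})$ has degree $k\le R/2$ and equals its own square modulo the relations. So $\Lambda$ induces a probability distribution on the patterns $v\in\{\pm1\}^k$. Under this distribution, $v_B$ has mean $1$ for every $B\in\mathcal D$. The distribution is thus supported on $\mathcal C$, where $F=1$. This proves that $\Lambda(f)=1$. ∎

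Multiplying the two ingredients gives all our lower bounds.

**Theorem 5.** *Let $F$ be admissible with ratio $K$. For every $r$ there is a nonzero polynomial $p$, in at most $13k^2\max(r,2k)\,(120k^2K)^\gamma$ variables, such that*
$$\deg p\le\deg F+2,\qquad p_{\min}=0,\qquad p^{(r)}_{\rm put}\le-2^{-17}\,\frac K{r^4}\,p_{\max}.$$
*If $F$ is multilinear, then $p\in H_{k+2}$. If $F$ is SOS, then $p\in T_{\deg F+2}$.*

*Proof.* Apply Lemma 7 with $R:=\max(r,2k)$ and the variables $u_i:=2x_i-1$ for $3\le i\le k\nu+2$. Set
$$p:=x_1x_2\,f(u).$$
Then $p_{\min}=0$ and $0<p_{\max}\le2/K$. The assertion for SOS $F$ is immediate. For multilinear $F$, use the identity
$$F(v)=\sum_{v'\in\{\pm1\}^k}F(v')\prod_{i=1}^k\frac{1+v_i'v_i}2$$
and note that each $(1\pm\ell_{ji})/2$ is a literal.

If $\deg p>r$, then $p^{(r)}_{\rm put}=-\infty$. Otherwise, take $L_0$ from Lemma 6 and define $L$ on polynomials of degree at most $r$ by
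$$L(x_1^ax_2^bu^c):=L_0(x_1^ax_2^b)\,\Lambda(u^c).$$
Consider the quadratic forms $L(q^2)$ for $\deg q\le r/2$, and $L(g_1q^2)$ and $L(g_2q^2)$ for $\deg q\le r/2-1$. The matrix of each is a principal submatrix of the Kronecker product of the corresponding matrix of $L_0$ with the moment matrix of $\Lambda$. All three are therefore positive semidefinite. For $i\ge3$ we have $L(g_iq^2)=0$, since $4g_i=1-u_i^2$. Thus $L\in\mathcal L_r$, and
$$p^{(r)}_{\rm put}\le L(p)=L_0(x_1x_2)\le-2^{-16}r^{-4}\le-2^{-17}Kr^{-4}p_{\max}.\qquad∎$$

**Proof of Theorem 1.** Let $p\in H_t$ be written as in (2), and let $L\in\mathcal L_r$. Lemma 3, fact (c) and Lemma 5 give
$$-L(p)\le\frac{64\kappa}{t\,r^4}\sum_P\lambda_P\Bigl(1+\frac{L(S_P^2)}{2t}\Bigr)\le64\kappa e^{3/2}\,\frac{2^t}{t\,r^4}\,\mathbb E\,p(X).$$
Since $\mathbb E\,p(X)\le p_{\max}$, the upper bound follows from (e).

For $t\ge3$, apply Theorem 5 to $F_{\mathcal C}$ with $k=t-2$ and $\tau=3$. By (6) we have $K\ge2^{t-3}/t$, so
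$$\Delta_{\rm han}(t,r)\ge2^{-20}\,\frac{2^t}{t\,r^4}.$$
For $t=2$, the same inequality follows from Lemma 6. ∎

**Proof of Theorem 2.** Let $p\in H_t$ and $L\in\mathcal L_r$. Extend $L$ complex-linearly and put $\phi(\zeta):=L(p_\zeta)$. Lemma 4 gives
$$-\phi(1)\le2e^2\kappa\,t^2r^{-4}\phi(\rho).\tag{9}$$
If also $1-p\in H_t$, the same lemma gives $1-p_\rho\in M_r$. Then $\phi(\rho)\le1$, which proves (ii).

For (i), suppose that $\deg p\le m$ and $p_{\max}\le1$, so that $\phi(\zeta)=\sum_{j\le m}\phi_j\zeta^j$. Let $b$ be real, and let $P=y_1\cdots y_t$ be a product of literals. Then
$$2^tP_{\mathrm ib}=G:=\prod_l\bigl(1+\mathrm ib(2y_l-1)\bigr).$$
By the Cauchy–Schwarz inequality and (d),
$$|L(G)|^2\le L(G\overline G)=L\Bigl(\prod_l\bigl(1+b^2(2y_l-1)^2\bigr)\Bigr)\le(1+b^2)^t.$$
With (2), this gives $|\phi(\mathrm ib)|\le\sqrt e$ for $|b|\le t^{-1/2}$. All norms on the univariate polynomials of degree at most $m$ are equivalent, so rescaling yields $|\phi_j|\lesssim_mt^{j/2}$. If $\phi(1)<0$, then
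$$\phi(\rho)\le\phi(\rho)-\rho^m\phi(1)=\sum_{j<m}\phi_j(\rho^j-\rho^m)\lesssim_mt^{(m-1)/2-1},$$
because $0\le\rho^j-\rho^m\le2m/t$. The upper bound follows from (9) and (e).

For $m\le3$, the lower bound follows from Lemma 6. For $m\ge4$, take $k=t-2$, $\tau=3$ and $d=\lfloor m/2\rfloor-1$. Let $F$ be the multilinear polynomial that agrees with $F_d$ on $\{\pm1\}^k$. It is admissible and has degree at most $m-2$. By (7), its ratio satisfies $t^{d-1}\lesssim_mK$. Theorem 5 completes the proof. ∎

**Proof of Theorem 3.** Apply Theorem 5 to $F_2$ with $\tau=3$. It gives $p\in T_6$, and $K\ge(k-1)/4$ by (7). Letting $k\to\infty$ with $r$ fixed shows that $\Delta_{\rm sch}(t,r)=\infty$ for $t\ge6$.

For $t\le5$, the lower bound is Lemma 6. For the upper bound, let $p\in T_5$ and $L\in\mathcal L_r$. The terms of the certificate that contain at most one literal lie in $M_6$. In the other terms, the SOS factor has degree at most $2$. Thus
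$$p=p'+\sum_j\ell_j^2P_j,$$
where $p'\in M_6$, each $\ell_j$ is affine, and each $P_j$ is a product of two to five literals. Applying the first assertion of Lemma 3 in degree $r-2\ge40$ gives
$$-L(p)\le4\kappa(r-2)^{-4}\sum_jL(\ell_j^2).\tag{10}$$

We bound the sum by the argument of Nesterov's $\pi/2$ theorem [14]. Let $\Gamma$ be the matrix $(L(u_iu_j))$, where $u_i=2x_i-1$, with its diagonal entries raised to $1$. Let $\xi$ be a centered Gaussian vector with covariance $\Gamma$, and put $X_i:=\frac12+\frac14\operatorname{sign}\xi_i$.

The covariance matrix of the signs is $(\frac2\pi\arcsin\Gamma_{ij})$. By the Schur product theorem, it dominates $\frac2\pi\Gamma$ in the semidefinite order. For $\ell=b+c^{\mathsf T}u$, we have $L(\ell^2)\le2b^2+2c^{\mathsf T}\Gamma c$, and hence
$$\mathbb E\,\ell(X)^2\ge b^2+\frac1{2\pi}c^{\mathsf T}\Gamma c\ge\frac1{4\pi}L(\ell^2).$$
Since $P_j(X)\ge4^{-5}$ and $p'(X)\ge0$, it follows that
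$$\sum_jL(\ell_j^2)\le4^6\pi\,\mathbb E\,p(X)\le4^6\pi\,p_{\max}.$$
Together with (10) and (e), this proves the upper bound. ∎

**Proof of Theorem 4.** Let $\tau:=\lceil32/\epsilon\rceil\ge64$. Then $\gamma\le\epsilon/8$ and $(2\tau+2)\gamma\le5$. By monotonicity, it suffices to treat the least even $r\ge n^{1-\epsilon}$. Implied constants in this proof may depend on $\epsilon$.

For the Handelman cone, apply Theorem 5 to $F_{\mathcal C}$ with $k:=\lfloor4\log_2n\rfloor-2$. By (6), $n^{4-o(1)}\le K\le n^4$. The number of variables is at most $n^{1-\epsilon/2+o(1)}$.

For the Schmüdgen cone, apply Theorem 5 to $F_{2\tau}$ with $k:=\lfloor n^{\epsilon/8}\rfloor$. This gives $p\in T_{4\tau+2}$. By (7), $K=\Omega(k^{\tau+2})=\Omega(n^4)$ and $K\le k^{2\tau}$. The number of variables is $O(k^7r)=O(n^{1-\epsilon/8})$.

In both cases, for large $n$, we have $K\ge2^{17}r^4$ and at most $n$ variables are used. Adding unused variables does not change $p^{(r)}_{\rm put}$, since they can be set to zero in any certificate. Dividing $p$ by $p_{\max}$ finishes the proof. ∎
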